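# DIRECTIONAL DERIVATIVE OF A MINIMAX FUNCTION WITHOUT COMPACTNESS

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* minimax functions, approximate solutions, double limit condition, weakly compact operators, parametric convex optimization.

## 1. INTRODUCTION

SENSITIVITY analysis of games and of constrained optimization problems leads to differentiating the functions

$$h_1(x)=\sup_{v\in V_0}\inf_{u\in U_0}L(x,u,v),\qquad h_2(x)=\inf_{u\in U_0}\sup_{v\in V_0}L(x,u,v)$$

at a point $x_0$ in a direction $d$. After the work of Danskin [4] and Dem'janov [7], Correa and Seeger [3, theorem 2.1] expressed the derivative as the saddle value of $\mathrm D_xL(x_0,\cdot,\cdot;d)$ over the solution sets at $x_0$. They assume that $h_1=h_2$ along the segment, that the perturbed problems have solutions accumulating at solutions of the unperturbed one, and that the Dini derivatives of $L$ are semicontinuous. Related results are due to Delfour and Morgan [5], Milgrom and Segal [20], Bonnans and Shapiro [1, section 4.3] and Meitz and Shapiro [19], and, for Lagrangians without saddle points, to Delfour and Sturm [6]. To our knowledge, these results rest on some compactness or stability property of exact or approximate solutions. For a single supremum, uniform differentiability makes such a property unnecessary (Cárcamo, Cuevas and Rodríguez [2], Katzourakis [16]). We show that for a minimax function there is an obstruction, and we identify it.

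In Section 2, $U_0$ and $V_0$ are arbitrary sets and no solution need exist. Our main result (theorem 2.1) replaces solutions by optimizing sequences and contains the theorem of Correa and Seeger. When $L$ is uniformly differentiable along the direction, with a bounded derivative $B$, it takes a simple form (theorem 2.2). If the duality gap is zero at $x_0$ and $o(t)$ at $x_0+td$, the derivative exists, and is given by a formula in terms of $\varepsilon$-solutions, as soon as

$$\lim_k\lim_j B(u_j,v_k)\le\lim_j\lim_k B(u_j,v_k)\tag{1.1}$$

for all sequences for which these limits exist. This is one half of Grothendieck's double limit condition [9]. The opposite half is known to govern the existence of a value in mixed strategies for a win-lose game and all its subgames (Hanneke, Livni and Moran [10], Holzman [13]). We know of no earlier use of (1.1) for differentiating a value.

In Section 3, we prove that (1.1) is also necessary. A bounded function $B$ satisfies it if and only if the value of $A+tB$ has a right derivative at $0$ for every $A$ for which this value exists near $0$ and is finite. The largest possible gap between the Dini derivatives equals the defect in (1.1).

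In Section 4, we obtain from this a characterization of weakly compact operators. For the coupling $t\langle u,v\rangle$ on the unit ball of a Hilbert space, we also find the sharp exponential order of the number of oscillations of the difference quotient. Finally, in Section 5, we extend the marginal value formula of Gol'shtein [8] and Hogan [12] to uniformly differentiable convex programs which satisfy Slater's condition but may have no solution. The derivative exists for all such programs exactly when the constraint space is reflexive.

## 2. DERIVATIVE OF A MINIMAX FUNCTION ON ARBITRARY SETS

Let $U_0,V_0$ be nonempty sets and let $x_0,d$ belong to a real vector space. We write $L_t(u,v)=L(x_0+td,u,v)$ and $h_i(t)$ for $h_i(x_0+td)$. Our standing assumption is that $L_t$, $h_1(t)$ and $h_2(t)$ are finite for $t\in[0,\delta[$, and that $h_1(0)=h_2(0)$. This common value is denoted by $h(0)$. Put

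$$Q_t=(L_t-L_0)/t,\qquad q_i(t)=\{h_i(t)-h(0)\}/t,$$

and let $\overline{\mathrm D}h_i$ and $\underline{\mathrm D}h_i$ be the upper and lower limits of $q_i(t)$ as $t\to0^+$. We say that $\mathrm Dh$ exists if $q_1$ and $q_2$ have the same limit in $\overline{\mathbb R}$. The index $i$ is dropped when it makes no difference. For $\varepsilon\ge0$, let

$$U^\varepsilon(t)=\{u\in U_0:\sup_vL_t(u,v)\le h_2(t)+\varepsilon\},$$
$$V^\varepsilon(t)=\{v\in V_0:\inf_uL_t(u,v)\ge h_1(t)-\varepsilon\}.$$

We abbreviate $U^\varepsilon=U^\varepsilon(0)$, $V^\varepsilon=V^\varepsilon(0)$, $U(t)=U^0(t)$ and $V(t)=V^0(t)$.

*Definition 2.1.* A sequence $\mathbf u=\{u_j\}$ in $U_0$ is *minimizing* if $\sup_vL_0(u_j,v)\to h(0)$. A sequence $\mathbf v=\{v_k\}$ in $V_0$ is *maximizing* if $\inf_uL_0(u,v_k)\to h(0)$. Given $t_k\to0^+$, a sequence $\{w_k\}$ in $V_0$ is *adapted* to $\{t_k\}$ if $w_k\in V^{\varepsilon_k}(t_k)$ for large $k$, with $\varepsilon_k/t_k\to0$. Adapted sequences in $U_0$ are defined in the same way.

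Sequences of all these kinds always exist. For a real function $B$ on $U_0\times V_0$, we set

$$B^-(\mathbf u,\mathbf v)=\liminf_k\liminf_jB(u_j,v_k),\qquad B^+(\mathbf u,\mathbf v)=\limsup_j\limsup_kB(u_j,v_k).$$

THEOREM 2.1. Let $\mathcal U$ and $\mathcal V$ be nonempty families of minimizing and maximizing sequences respectively, and let $B$ be a real function on $U_0\times V_0$. Suppose that:

(H1) For every $t_k\to0^+$ there are an adapted sequence $\{w_k\}$ in $V_0$ and $\mathbf v\in\mathcal V$ such that
$$\liminf_k\liminf_jQ_{t_k}(u_j,w_k)\le B^-(\mathbf u,\mathbf v)\quad\text{for all }\mathbf u\in\mathcal U.$$
For every $s_j\to0^+$ there are an adapted sequence $\{z_j\}$ in $U_0$ and $\mathbf u\in\mathcal U$ such that
$$\limsup_j\limsup_kQ_{s_j}(z_j,v_k)\ge B^+(\mathbf u,\mathbf v)\quad\text{for all }\mathbf v\in\mathcal V.$$

(H2) $B^-\le B^+$ on $\mathcal U\times\mathcal V$.

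(H3) $h_2(t)-h_1(t)=o(t)$.

Then $\mathrm Dh$ exists and

$$\mathrm Dh=\sup_{\mathbf v\in\mathcal V}\inf_{\mathbf u\in\mathcal U}B^-(\mathbf u,\mathbf v)=\inf_{\mathbf u\in\mathcal U}\sup_{\mathbf v\in\mathcal V}B^+(\mathbf u,\mathbf v).\tag{2.1}$$

*Proof.* The two lemmas below, which follow the scheme of [3], give together with (H2)

$$\overline{\mathrm D}h_1\le\sup_{\mathcal V}\inf_{\mathcal U}B^-\le\inf_{\mathcal U}\sup_{\mathcal V}B^+\le\underline{\mathrm D}h_2.$$

By (H3), $q_2-q_1\to0$, so all four Dini derivatives coincide. ■

LEMMA 2.1. The first half of (H1) implies $\overline{\mathrm D}h_1\le\sup_{\mathcal V}\inf_{\mathcal U}B^-$.

*Proof.* Choose $t_k\to0^+$ with $q_1(t_k)\to\overline{\mathrm D}h_1$, and take $\{w_k\}$ and $\mathbf v$ from (H1). For $\mathbf u\in\mathcal U$, large $k$ and all $j$,

$$h_1(t_k)-\varepsilon_k\le L_{t_k}(u_j,w_k)\le\sup_vL_0(u_j,v)+t_kQ_{t_k}(u_j,w_k).$$

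Letting $j\to\infty$ gives $q_1(t_k)-\varepsilon_k/t_k\le\liminf_jQ_{t_k}(u_j,w_k)$. Letting $k\to\infty$ then gives $\overline{\mathrm D}h_1\le B^-(\mathbf u,\mathbf v)$, and $\mathbf v$ does not depend on $\mathbf u$. ■

LEMMA 2.2. The second half of (H1) implies $\underline{\mathrm D}h_2\ge\inf_{\mathcal U}\sup_{\mathcal V}B^+$.

*Proof.* Apply lemma 2.1 to $-L$ and $-B$, with the two variables exchanged. ■

Hypothesis (H3) is necessary for $q_1$ and $q_2$ to have a common finite limit. Hypothesis (H2) is automatic for constant sequences, and this case gives the classical theorem.

COROLLARY 2.1 (Correa and Seeger [3]). Let $U_0,V_0$ carry Hausdorff topologies and suppose that:

(a) For every $t_k\to0^+$, some sequence with $w_k\in V(t_k)$ for large $k$ accumulates at a point of $V(0)$, and the same holds for $U(\cdot)$.

(b) Each function $t\mapsto L_t(u,v)$ is finite and continuous on $[0,\delta[$, and $h_1=h_2$ there.

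(c) For $u_0\in U(0)$, the lower right Dini derivative of $t\mapsto L_t(u_0,v)$ is finite and u.s.c. in $(t,v)$ at $\{0\}\times V(0)$. For $v_0\in V(0)$, the upper right Dini derivative of $t\mapsto L_t(u,v_0)$ is finite and l.s.c. in $(t,u)$ at $\{0\}\times U(0)$.

Then $\mathrm Dh=\sup_{V(0)}\inf_{U(0)}B=\inf_{U(0)}\sup_{V(0)}B$, where $B=\mathrm D_xL(x_0,\cdot,\cdot;d)$.

*Proof.* By (a) and (b), saddle points exist for small $t$, so the standing assumption and (H3) hold. Let $\mathcal U,\mathcal V$ consist of the constant sequences in $U(0)$ and $V(0)$. By Dini's theorem, a continuous function whose lower right Dini derivative is at most $c$ on $[0,t[$ increases by at most $ct$ on $[0,t]$. Hence (c) shows that $B$ exists at each $(u_0,v_0)\in U(0)\times V(0)$, and that

$$\limsup_{t\to0^+,\,v\to v_0}Q_t(u_0,v)\le B(u_0,v_0).$$

If $\{w_k\}$ accumulates at $v_0$, it follows that $\liminf_kQ_{t_k}(u_0,w_k)\le B(u_0,v_0)$ for every $u_0\in U(0)$. This is the first half of (H1), and the second is symmetric. ■

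At the other extreme, we can take all optimizing sequences and dispense with topology. For a bounded function $B$, define

$$\gamma(B)=\sup\{B^-(\mathbf u,\mathbf v)-B^+(\mathbf u,\mathbf v)\},$$

the supremum being over all sequences in $U_0$ and $V_0$. Let $\gamma_0(B)$ be the same supremum over minimizing and maximizing sequences only. Clearly $\gamma_0(B)\le\gamma(B)$ and $\gamma(B)\ge0$. Passing to subsequences cannot decrease $B^--B^+$. By diagonal extraction, it is therefore enough to consider sequences for which both iterated limits exist. In particular, $\gamma(B)=0$ is condition (1.1).

THEOREM 2.2. Suppose that $L_t\to L_0$ uniformly on $U_0\times V_0$ and that, for some $\varepsilon_0>0$, $Q_t$ converges uniformly on $U^{\varepsilon_0}\times V^{\varepsilon_0}$ to a bounded function $B$ (extended by $0$ elsewhere). Then

$$\overline{\mathrm D}h_1\le\underline{\mathrm D}h_2+\gamma_0(B).\tag{2.2}$$

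If moreover $\gamma_0(B)\le0$ and (H3) holds, then $\mathrm Dh$ exists and

$$\mathrm Dh=\inf_{\varepsilon>0}\sup_{v\in V^\varepsilon}\ \sup_{\eta>0}\inf_{u\in U^\eta}B(u,v)=\sup_{\eta>0}\inf_{u\in U^\eta}\ \inf_{\varepsilon>0}\sup_{v\in V^\varepsilon}B(u,v).\tag{2.3}$$

*Proof.* Let $\mathcal U,\mathcal V$ be the families of all minimizing and maximizing sequences, and put $\omega(t)=\sup|L_t-L_0|$. Since $V^\varepsilon(t)\subset V^{\varepsilon+2\omega(t)}$, every adapted sequence $\{w_k\}$ in $V_0$ is maximizing. By the uniform convergence of $Q_t$, the first half of (H1) holds with $\mathbf v=\{w_k\}$. The second half is symmetric. Lemmas 2.1 and 2.2 now give (2.2), and theorem 2.1 gives (2.1) under the additional hypotheses.

It remains to identify (2.1) with (2.3). Put $\varphi(v)=\sup_{\eta>0}\inf_{u\in U^\eta}B(u,v)$. For $\mathbf u\in\mathcal U$ and $v\in V_0$ we have $\liminf_jB(u_j,v)\ge\varphi(v)$. Given $\mathbf v\in\mathcal V$, let $\kappa(j)$ take every positive integer value infinitely often, and choose $u_j\in U^{1/j}$ with

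$$B(u_j,v_{\kappa(j)})\le\varphi(v_{\kappa(j)})+1/j.$$

Then $\liminf_jB(u_j,v_k)=\varphi(v_k)$ for every $k$. Hence $\inf_{\mathcal U}B^-(\cdot,\mathbf v)=\liminf_k\varphi(v_k)$, whose supremum over $\mathcal V$ is $\inf_{\varepsilon>0}\sup_{V^\varepsilon}\varphi$. The other expression is treated symmetrically. ■

The easy half of Grothendieck's criterion supplies a large class of admissible derivatives.

PROPOSITION 2.1. Let $Y$ be a Banach space and let

$$B(u,v)=a(u)+b(v)+\langle\Phi(u),\Psi(v)\rangle,$$

where $a$, $b$ and $\Psi:V_0\to Y^*$ are bounded and $\Phi(U_0)$ is relatively weakly compact in $Y$. Then $\gamma(B)=0$.

*Proof.* Take sequences for which both iterated limits exist. By the Eberlein–Šmulian theorem, we may pass to subsequences along which $a(u_j)\to\bar a$, $b(v_k)\to\bar b$ and $\Phi(u_j)\to y$ weakly. If $y^*$ is a weak\* accumulation point of $\{\Psi(v_k)\}$, both limits equal $\bar a+\bar b+\langle y,y^*\rangle$. ■

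*Remark 2.1.* No continuity of $a,b,\Phi,\Psi$ is required, and in a reflexive space it suffices that they be bounded. The function $L_0$ plays no part in this condition.

*Example 2.1.* Let $U_0=V_0$ be the set of probability vectors on $\{0,1,2,\dots\}$, with vertices $e_n$. Put $c_0=0$, $c_n=1/n$ and

$$L_t(u,v)=\sum_nc_n(u_n-v_n)+t\sum_nu_nv_n.$$

We have $L_t(\cdot,e_0)\ge0$, while the uniform distribution $u$ on $\{N+1,\dots,2N\}$ gives $L_t(u,\cdot)\le(1+t)/N$. Thus $h_1=h_2=0$. Here $U(0)=V(0)=\{e_0\}$ and $B(e_0,e_0)=1$, so the formula of corollary 2.1 is false, and no topologies can satisfy its hypotheses. Theorem 2.2 applies by proposition 2.1 with $Y=\ell^2$. Formula (2.3) gives the correct value $0$, because $\{e_n\}$ is minimizing and $B(e_n,v)\to0$.

## 3. NECESSITY OF THE DOUBLE LIMIT CONDITION

In this section $B$ is a fixed function on $U_0\times V_0$ with $|B|\le M$, and $L_t=A+tB$. We call a real function $A$ *admissible* if the standing assumption and (H3) hold. Since $h_1$ and $h_2$ are $M$-Lipschitz, a bounded $A$ is admissible whenever $L_t$ has a saddle point for every $t\in\,]0,1]$.

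THEOREM 3.1. Every admissible $A$ satisfies $\overline{\mathrm D}h-\underline{\mathrm D}h\le\gamma(B)$. Conversely, if $0<c<\gamma(B)$, there is a bounded $A$ such that $A+tB$ has a saddle point for every $t\in\,]0,1]$ and $\overline{\mathrm D}h-\underline{\mathrm D}h>c$. In particular, $\mathrm Dh$ exists for all admissible $A$ if and only if (1.1) holds.

Two lemmas prepare the proof. The first is the usual extraction of a triangular array from a double limit (compare [14]).

LEMMA 3.1. Suppose that $\lambda=\lim_k\lim_jB(u_j,v_k)$ and $\mu=\lim_j\lim_kB(u_j,v_k)$ exist, and let $\varepsilon_m>0$ be given. There are $w_1,w_3,\dots$ in $V_0$ and $w_2,w_4,\dots$ in $U_0$ with the following property. If $m<r$ have opposite parities and $B_{mr}$ is the value of $B$ at the pair formed by $w_m$ and $w_r$, then

$$|B_{mr}-\lambda|<\varepsilon_m\ \ (m\text{ odd}),\qquad|B_{mr}-\mu|<\varepsilon_m\ \ (m\text{ even}).$$

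*Proof.* For odd $m$ we take $w_m=v_k$ with $|\lim_jB(u_j,v_k)-\lambda|<\varepsilon_m$. For even $m$ we take $w_m=u_j$ with $|\lim_kB(u_j,v_k)-\mu|<\varepsilon_m$. At each step, this requirement and the finitely many inequalities involving earlier terms all hold when the index is large enough. ■

LEMMA 3.2. Let $p:\,]0,1]\to\mathbb R$ satisfy $|p(t)|\le Mt$, and let $u(t)\in U_0$, $v(t)\in V_0$ be such that

$$p(t)-p(s)\le(t-s)B(u(s),v(t))\quad\text{for all }s,t\in\,]0,1].\tag{3.1}$$

Then there is a bounded $A$ such that $(u(t),v(t))$ is a saddle point of $A+tB$, with value $p(t)$, for every $t\in\,]0,1]$.

*Proof.* If $v$ is in the range of $v(\cdot)$, put

$$A(u,v)=\sup\{p(t)-tB(u,v):v(t)=v\}.$$

Otherwise put $A(u,v)=-2M$. Then $|A|\le2M$ and $L_t(u,v(t))\ge p(t)$ for all $u$. Also $L_s(u(s),v)\le p(s)$ for all $v$. This follows from (3.1) in the first case, and from $-2M+Ms\le-Ms$ in the second. ■

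*Proof of theorem 3.1.* The first assertion follows from (2.2) and (H3). For the converse, take sequences with iterated limits $\lambda,\mu$ such that $\lambda-\mu>c$, and apply lemma 3.1 with

$$\varepsilon_m=\frac{\lambda-\mu}{2(m+2)}.$$

Put $\tau_n=1/n!$, $J_n=\,]\tau_{n+1},\tau_n]$ for $n\ge1$, and $J_0=\emptyset$. The length of $J_{m+1}$ is $\tau_m/(m+2)$. Let $p$ be the continuous function on $[0,1]$ with $p(0)=0$ and slope $\sigma_n=B_{n,n+1}$ on $J_n$. For $t\in J_n$, let $v(t)$ and $u(t)$ be the members of $\{w_n,w_{n+1}\}$ with odd and even index respectively.

We check (3.1) for $s<t$. Write $v(t)=w_m$ and $u(s)=w_r$, with $m$ odd and $r$ even, so that $t\in J_{m-1}\cup J_m$ and $s\in J_{r-1}\cup J_r$. There are three cases.

(i) If $r<m$, then $r=m-1$ and both $s$ and $t$ lie in $J_{m-1}$. Equality holds in (3.1).

(ii) If $r=m+1$, then $[s,t]\subset J_{m-1}\cup J_m\cup J_{m+1}$. The largest slope on this set is $\sigma_m=B(u(s),v(t))$.

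(iii) If $r\ge m+3$, put $t'=\min\{t,\tau_m\}$. The interval $[s,t']$ contains $J_{m+1}$ and has length at most $\tau_m$. The slope of $p$ is at most $\lambda+\varepsilon_m$ on $[s,t']$, and at most $\mu+\varepsilon_m$ on $J_{m+1}$. Its mean over $[s,t']$ is therefore at most

$$\lambda+\varepsilon_m-\frac{\lambda-\mu}{m+2}=\lambda-\varepsilon_m.$$

If $t>t'$, the slope on $]t',t]$ is $\sigma_{m-1}<\lambda-\varepsilon_m$. Since $B_{mr}>\lambda-\varepsilon_m$, (3.1) follows.

For $s>t$, write $u(s)=w_m$ and $v(t)=w_r$, now with $m$ even and $r$ odd. The same three cases, with $\lambda$ and $\mu$ exchanged and the slope inequalities reversed, show that the mean slope over $[t,s]$ is at least $B(u(s),v(t))$. This is again (3.1).

Lemma 3.2 yields $A$ with $h=p$ on $]0,1]$, and $h(0)=0$ by continuity. Finally, $|p(\tau_n)/\tau_n-\sigma_n|\le2M/(n+1)$, and $\sigma_n$ tends to $\lambda$ along odd $n$ and to $\mu$ along even $n$. Hence $\overline{\mathrm D}h\ge\lambda$ and $\underline{\mathrm D}h\le\mu$. ■

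*Remark 3.1.* The theorem describes the perturbations $B$ which are good for every $A$. For a particular $A$ the derivative may exist although (1.1) fails, for instance by corollary 2.1.

## 4. THE CONVEX-CONCAVE CASE

Convexity does not remove the obstruction. Let $E,F$ be real Banach spaces and let $T:E\to F$ be linear with $\|T\|\le1$. For convex $1$-Lipschitz functions $f$ on $E$ and $g$ on $F$, consider

$$h(t)=\inf_{\|u\|\le1}\{f(u)+g(tTu)\}.\tag{4.1}$$

Let $U_0$ be the unit ball of $E$. Let $V_0$ be the domain of the conjugate $g^*$, which lies in the unit ball of $F^*$, and put

$$L_t(u,v)=f(u)-g^*(v)+t\langle Tu,v\rangle.$$

Then $h=h_2$. Since $g$ is continuous, the Fenchel–Rockafellar duality theorem [21] gives $h_1=h_2$.

Denote by $\gamma(T)$ the number $\gamma(B)$ for $B(u,v)=\langle Tu,v\rangle$ on the product of the two unit balls. Grothendieck's criterion [9] states that $T$ is weakly compact if and only if the two iterated limits of this function agree whenever they exist. Since $v_k$ may be replaced by $-v_k$, this is equivalent to $\gamma(T)=0$.

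THEOREM 4.1. The supremum of $\overline{\mathrm D}h-\underline{\mathrm D}h$ over all problems (4.1) is $\gamma(T)$. In particular, $\mathrm Dh$ exists for all convex $1$-Lipschitz $f$ and $g$ if and only if $T$ is weakly compact.

The lower bound comes from the following construction.

LEMMA 4.1. Let $I$ be $\{1,\dots,n\}$ or the set of all positive integers, and let $-1\le\mu<\lambda\le1$. Let $u_j,v_k$ ($j,k\in I$) lie in the unit balls of $E$ and $F^*$, with

$$\langle Tu_j,v_k\rangle\ge\lambda\ \ (j\ge k),\qquad\langle Tu_j,v_k\rangle\le\mu\ \ (j<k).\tag{4.2}$$

For $0<\rho\le1/2$, put $t_k=\rho^{4k-4}$ and $s_k=\rho^{4k-2}$. Then some problem (4.1) satisfies $q(t_k)\ge\lambda-\rho$ and $q(s_k)\le\mu+2\rho$ whenever $k,k+1\in I$.

*Proof.* Put $a_j=\rho s_j$, $b_k=\rho t_k$ and

$$f(u)=\inf\Big\{\sum_j\theta_ja_j+\Big\|u-\sum_j\theta_ju_j\Big\|\Big\},\qquad g(y)=\sup_k\{\langle y,v_k\rangle-b_k\},\tag{4.3}$$

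where the infimum is over finite convex combinations. Both functions are convex and $1$-Lipschitz, and $h(0)=\inf_ja_j-\inf_kb_k$. Thus $h(0)=0$ if $I$ is infinite, and $-b_n\le h(0)\le0$ otherwise.

The linear form $t_k\langle T\cdot,v_k\rangle$ has norm at most $1$. Also $a_j\ge2t_k$ for $j<k$, and $b_k\ge2s_j$ for $k\le j$. Using (4.2) for the remaining indices, we get

$$h(t_k)\ge\inf_j\{a_j+t_k\langle Tu_j,v_k\rangle\}-b_k\ge(\lambda-\rho)t_k,$$
$$h(s_j)\le a_j+\sup_k\{s_j\langle Tu_j,v_k\rangle-b_k\}\le(\mu+\rho)s_j.$$

The conclusion follows, since in the finite case $b_n\le\rho s_j$ for $j<n$. ■

*Proof of theorem 4.1.* The upper bound follows from (2.2). If $0<c<\gamma(T)$, apply lemma 3.1 with a small constant $\varepsilon_m$ and set $v_k=w_{2k-1}$, $u_j=w_{2j}$. These infinite sequences satisfy (4.2) for some $\lambda,\mu$ with $\lambda-\mu>c$. Lemma 4.1 with small $\rho$ gives $\overline{\mathrm D}h-\underline{\mathrm D}h>c$. ■

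In a Hilbert space, the convergence of the difference quotient can be quantified independently of $A$ and of the dimension. We say that $q$ makes $n$ *oscillations of size* $\varepsilon$ if there are $\mu\in\mathbb R$ and $1\ge t_1>s_1>\dots>t_n>s_n>0$ such that $q(t_i)\ge\mu+\varepsilon$ and $q(s_i)\le\mu$ for all $i$.

THEOREM 4.2. Let $H$ be an infinite dimensional real Hilbert space. Consider all problems $L_t=A+t\langle u,v\rangle$, with $U_0,V_0$ in the unit ball of $H$, for which $h_1=h_2$ is finite on $[0,1]$. Let $N(\varepsilon)$ be the supremum of their numbers of oscillations of size $\varepsilon$. Then

$$\log N(\varepsilon)=\pi/\varepsilon+O(\log(1/\varepsilon))\quad\text{as }\varepsilon\to0^+.$$

The same holds if only the problems (4.1), with $T$ the identity of $H$, are considered.

*Proof.* Let $\varepsilon\le1/4$ and suppose that $q$ makes $n$ oscillations of size $\varepsilon$. For $0<s<t$, write $h[s,t]=\{h(t)-h(s)\}/(t-s)$. The function $h$ is $1$-Lipschitz and $q(t)=(s/t)q(s)+(1-s/t)h[s,t]$, so

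$$|q(t)-q(s)|\le2(1-s/t),\qquad|q(t)-h[s,t]|\le2s/t.\tag{4.4}$$

The first inequality gives $s_i/t_i\le e^{-\varepsilon/2}$. Put $m=\lceil(4/\varepsilon)\log(2/\varepsilon)\rceil$ and $l=\lfloor n/(2m)\rfloor$; we may assume $l\ge1$. For $1\le i\le l$, set

$$t'_i=t_{2m(i-1)+1},\qquad s'_i=s_{2m(i-1)+m}.$$

Any two consecutive terms of $t'_1>s'_1>t'_2>\cdots$ enclose $m$ of the intervals $[s_i,t_i]$. Their ratio is therefore at most $e^{-m\varepsilon/2}\le\varepsilon^2/4$.

For $\theta>0$, choose $u_j\in U^\theta(s'_j)$ and $v_k\in V^\theta(t'_k)$. Then

$$h(t'_k)-h(s'_j)\le(t'_k-s'_j)\langle u_j,v_k\rangle+2\theta.$$

For small $\theta$, the second inequality in (4.4) yields

$$\langle u_j,v_k\rangle\ge\mu+\varepsilon-\varepsilon^2\ \ (j\ge k),\qquad\langle u_j,v_k\rangle\le\mu+\varepsilon^2\ \ (j<k).$$

Hilbert's inequality [11, theorem 294] states that $|\sum_{j\ne k}x_jy_k/(j-k)|\le\pi\|x\|_2\|y\|_2$. Applying it to each coordinate in an orthonormal basis and using the Cauchy–Schwarz inequality, we obtain

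$$\pi l\ge\sum_{j\ne k}\frac{\langle u_j,v_k\rangle}{j-k}\ge(\varepsilon-2\varepsilon^2)\sum_{j>k}\frac1{j-k}\ge(\varepsilon-2\varepsilon^2)\,l(\log l-1).$$

Thus $\log l\le\pi/\varepsilon+1+4\pi$. Since $n<2m(l+1)$, the upper bound follows.

For the lower bound, put $n=\lfloor e^{\pi/\varepsilon-3}\rfloor$ and, on $]0,\pi]$,

$$w(\xi)=\sum_{r=0}^{n-1}\sin\big((r+\tfrac12)\xi\big)=\frac{\sin^2(n\xi/2)}{\sin(\xi/2)}\ge0.$$

Its integral is $W=\sum_{r=0}^{n-1}(r+\frac12)^{-1}\le2+\log n\le\pi/\varepsilon-1$. In the space of $\mathbb R^2$-valued functions which are square integrable for $w(\xi)\,d\xi/W$, consider the unit vectors

$$u_j=\big(\sin((j+\tfrac12)\xi),\ \cos((j+\tfrac12)\xi)\big),\qquad v_k=(\cos k\xi,\ -\sin k\xi),\qquad1\le j,k\le n.$$

Their span embeds isometrically in $H$. The functions $\sin((r+\frac12)\xi)$, $r\ge0$, are orthogonal on $[0,\pi]$ with squared norm $\pi/2$. Hence

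$$\langle u_j,v_k\rangle=\frac1W\int_0^\pi w(\xi)\sin\big((j-k+\tfrac12)\xi\big)\,d\xi=\frac{\pi}{2W}\operatorname{sign}(j-k+\tfrac12).$$

So (4.2) holds with $\lambda-\mu=\pi/W>\varepsilon$. Lemma 4.1 with small $\rho$ gives a problem (4.1) with $n-1$ oscillations of size $\varepsilon$. ■

*Remark 4.1.* The two estimates on inner products used here are the classical ones behind the logarithmic growth of the triangle projection (see Kwapień and Pełczyński [17]). A related phenomenon is the differentiability of operator Lipschitz functions, due to Johnson and Williams [15].

## 5. APPLICATIONS TO CONVEX PROGRAMS WITHOUT SOLUTIONS

Let $U_0$ be a convex subset of a real vector space, $Y$ a real Banach space, and $K\subset Y$ a closed convex cone with dual cone $K^+$. For $t\in[0,\delta[$, let $f_t:U_0\to\mathbb R$ be convex and let $G_t:U_0\to Y$ be convex with respect to the order defined by $K$. We consider

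$$h(t)=\inf\{f_t(u):u\in U_0,\ -G_t(u)\in K\}.\tag{5.1}$$

Put $\Delta(u)=\operatorname{dist}(-G_0(u),K)$. The multipliers and the approximate solutions at $t=0$ form the sets

$$\Lambda=\{v\in K^+:\inf_u[f_0(u)+\langle G_0(u),v\rangle]=h(0)\},$$
$$S^\varepsilon=\{u\in U_0:f_0(u)\le h(0)+\varepsilon,\ \Delta(u)\le\varepsilon\}.$$

THEOREM 5.1. Suppose that:

(i) $f_0$ is bounded below on $U_0$, and $-G_0(\bar u)\in\operatorname{int}K$ for some $\bar u\in U_0$.

(ii) As $t\to0^+$, $(f_t-f_0)/t$ and $(G_t-G_0)/t$ converge uniformly on $U_0$ to bounded maps $f'$ and $G'$.

(iii) $G'(U_0)$ is relatively weakly compact.

Then $\mathrm Dh$ exists and

$$\mathrm Dh=\sup_{\varepsilon>0}\ \inf_{u\in S^\varepsilon}\ \max_{v\in\Lambda}\{f'(u)+\langle G'(u),v\rangle\}.\tag{5.2}$$

*Proof.* By (i) and (ii), there is $r>0$ such that, for small $t$, the ball of centre $-G_t(\bar u)$ and radius $r$ lies in $K$. Moreover, $h(t)$ and $f_t(\bar u)$ remain bounded. Under this Slater condition, the Lagrange duality theorem [18, section 8.6] provides $v_t\in K^+$ with

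$$\inf_u\{f_t(u)+\langle G_t(u),v_t\rangle\}=h(t).$$

Every such multiplier satisfies $h(t)\le f_t(\bar u)-r\|v_t\|$. Hence $\|v_t\|\le R-1$ for a constant $R$.

Take $V_0=\{v\in K^+:\|v\|\le R\}$ and $L_t(u,v)=f_t(u)+\langle G_t(u),v\rangle$. Then $h(t)\le h_1(t)\le h_2(t)\le h(t)$. By (ii), (iii) and proposition 2.1, theorem 2.2 applies with $B(u,v)=f'(u)+\langle G'(u),v\rangle$.

We use the last expression in (2.3). The sets $V^\varepsilon$ are weak\* compact and decrease to $\Lambda$, and $B(u,\cdot)$ is weak\* continuous. Therefore $\inf_{\varepsilon>0}\sup_{V^\varepsilon}B(u,\cdot)=\max_\Lambda B(u,\cdot)$. Furthermore,

$$\sup_{v\in V_0}L_0(u,v)=f_0(u)+R\Delta(u),\qquad f_0(u)\ge h(0)-(R-1)\Delta(u),$$

the inequality coming from a multiplier at $t=0$. Hence $U^\varepsilon\subset S^\varepsilon\subset U^{(R+1)\varepsilon}$, which gives (5.2). ■

For finitely many constraints, (iii) is automatic. Formula (5.2) is then the counterpart of those of [8], [12] and [3, theorem 4.1], with the uniformity in (ii) taking the place of the existence and accumulation of solutions. In infinite dimension, (iii) cannot be omitted.

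COROLLARY 5.1. A real Banach space $Y$ is reflexive if and only if $\mathrm Dh$ exists for every program (5.1) with constraints in $Y$ which satisfies (i) and (ii).

*Proof.* If $Y$ is reflexive, (iii) follows from (ii). Otherwise $Y$ is isomorphic to $F\times\mathbb R^2$ with $F$ nonreflexive, and the identity of $F$ is not weakly compact. The proof of theorem 4.1 gives $f$ and $g$ of the form (4.3), with $g(0)=0$, such that $\inf_{\|u\|\le1}\{f(u)+g(tu)\}$ has no right derivative at $0$. Define

$$K=\{(y,r,\xi)\in F\times\mathbb R^2:\langle y,v_k\rangle-\xi b_k\le r\ \text{ for all }k\},$$
$$U_0=\{(u,r)\in F\times\mathbb R:\|u\|\le1,\ |r|\le1\},$$
$$f_t(u,r)=f(u)+r,\qquad G_t(u,r)=-(tu,r,1).$$

The set $K$ is a closed convex cone. The linear forms $(y,r,\xi)\mapsto\langle y,v_k\rangle-\xi b_k-r$ are uniformly bounded in norm and are at most $-1$ at $(0,1,1)$, so this point is interior to $K$. Thus (i) and (ii) hold. The constraint reads $g(tu)\le r$, and $|g(tu)|\le1$ for $t\le1$. The optimal value is therefore the nondifferentiable function above. ■
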